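\documentclass[11pt]{amsart}

\usepackage{amsmath,amsthm,amssymb}
\usepackage[margin=1.1in]{geometry}

\theoremstyle{plain}
\newtheorem{Theorem}{Theorem}
\newtheorem{Lemma}[Theorem]{Lemma}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Q}{\mathbb{Q}}

\begin{document}

\title[A short proof for integer recognition]
{A short proof for integer recognition over the simple Boolean quadric polytope extension}
\author{Claude}
\date{Autonomous unpublished manuscript}


\begin{abstract}
Continuing the work of Bondarenko and Uryvaev on the relaxation of the Boolean quadric polytope, Nikolaev proved that integer recognition over its extension $SATP_{LP}$ takes polynomial time if the objective function satisfies a balance condition in each column of blocks. His proof adds cutting planes and transforms a fractional optimum by a six-step procedure.
We prove the same theorem in half a page. The balance condition makes one of the three labels of each column unnecessary, and complementary slackness turns what remains into 2-SAT.
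Separately, we give short proofs of the cutting plane criterion behind the original algorithm and of the theorem on denominators of fractional vertices, and we solve the associated coloring problem in linear time.
\end{abstract}

\maketitle

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%

\section{Boolean quadric polytope and its 3-SAT extension}

The Boolean quadric polytope $BQP(n)$ of Padberg \cite{Padberg} is the convex hull of the zero-one solutions of
$$x_{i}+x_{j}-x_{i,j}\leq 1,\qquad 0\leq x_{i,j}\leq x_{i},\qquad x_{i,j}\leq x_{j}\qquad (1\leq i<j\leq n).$$
The real solutions form its relaxation $BQP_{LP}(n)$.

\emph{Integer recognition} over a polytope asks whether some integral vertex is among the maximizers of a given linear function. Although it is NP-hard to find the best integral vertex of $BQP_{LP}(n)$, this question is easy.

\begin{Theorem}[see \cite{BU}]
Over $BQP_{LP}(n)$, integer recognition takes polynomial time.
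\label{thm_BQP}
\end{Theorem}

Our subject is the 3-SAT relaxation polytope $SATP_{LP}(m,n)\subset\R^{6mn}$ \cite{BU,Nikolaev}. For $m=n$ one of its faces projects onto $BQP_{LP}(n)$. Its points are $m\times n$ arrays of $3\times 2$ blocks. The block $(i,j)$ has entries $x^{k,l}_{i,j}$, where $k\in\{1,2,3\}$ and $l\in\{1,2\}$, and for all values of the indices
\begin{align}
x^{k,l}_{i,j}\geq 0,\qquad \sum_{k,l}x^{k,l}_{i,j}&=1, \label{eq_block}\\
\sum_{k}x^{k,1}_{i,j}&=\sum_{k}x^{k,1}_{i,j'}, \label{eq_row}\\
\sum_{l}x^{k,l}_{i,j}&=\sum_{l}x^{k,l}_{i',j}. \label{eq_col}
\end{align}

Over this polytope integer recognition is NP-complete \cite{BU}, but Nikolaev found a tractable class of objective functions $f_{c}(x)=\langle c,x\rangle$. We call the vector $c$ \emph{balanced} if for each $j$ there are distinct $a_{j},b_{j}\in\{1,2,3\}$ such that
\begin{equation}
c^{a_{j},1}_{i,j}+c^{b_{j},2}_{i,j}=c^{a_{j},2}_{i,j}+c^{b_{j},1}_{i,j}\qquad\mbox{for all } i.
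\label{eq_balance}
\end{equation}
As usual in questions of complexity, the input $c$ is rational and written in binary.

\begin{Theorem}[{see \cite[Theorem 18]{Nikolaev}}]
For balanced $c\in\Q^{6mn}$, one can decide in polynomial time whether $f_{c}$ attains its maximum over $SATP_{LP}(m,n)$ at an integral vertex, and find such a vertex if it does.
\label{thm_main}
\end{Theorem}

The only earlier proof known to us is the one in \cite{Nikolaev}. It introduces a second relaxation with $O(m^{2}n^{2})$ additional inequalities. An optimal point of that relaxation is then permuted and perturbed, in six steps with subcases, until an integral vertex can be split off from it. Our proof, in Section \ref{sec_recognition}, needs no second relaxation, no perturbations and no case analysis. It does not use Theorem \ref{thm_BQP} or any result of \cite{Nikolaev}. We rely only on the following two textbook facts.

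\begin{Theorem}[see \cite{Schrijver}]
If a rational linear program $\max\{\langle c,x\rangle : Ax=h,\ x\geq 0\}$ has a finite optimum $M$, then a vector $y$ with $A^{T}y\geq c$ and $\langle h,y\rangle=M$ exists and can be found in polynomial time.
\label{thm_LP}
\end{Theorem}

\begin{Theorem}[see \cite{APT}]
In linear time one can find a satisfying assignment of a 2-SAT formula or establish that there is none. In the latter case the implications expressed by the clauses contain a closed chain through some literal and its negation.
\label{thm_2SAT}
\end{Theorem}

Both ideas in the proof are known in other settings. Discarding a dominated label is the dead-end elimination of Desmet et al.\ \cite{Desmet}, in the form due to Goldstein \cite{Goldstein}. Shekhovtsov \cite[Section 4.1]{Shekhovtsov} describes its effect on LP relaxations. Testing the tightness of a relaxation by a constraint satisfaction problem, read off from a dual solution, goes back to Schlesinger (see the review \cite{Werner}). For Boolean variables this test is part of the roof duality of Hammer, Hansen and Simeone \cite{HHS}. Our contribution is the observation that (\ref{eq_balance}) forces a dominated label in every column, so that the Boolean test applies.

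The proof of Theorem \ref{thm_main} is complete at the end of Section \ref{sec_recognition}. Sections \ref{sec_fractional} and \ref{sec_coloring} treat three related results of \cite{Nikolaev}.

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%

\section{Integral vertices}

Give each row of blocks a label $r_{i}\in\{1,2\}$ and each column of blocks a label $s_{j}\in\{1,2,3\}$. Let $z(r,s)$ be the point whose block $(i,j)$ has a one at the position $(k,l)=(s_{j},r_{i})$ and zeros elsewhere. Then
\begin{equation}
f_{c}(z(r,s))=\sum_{i,j}c^{s_{j},r_{i}}_{i,j}.
\label{eq_value}
\end{equation}

\begin{Lemma}[{cf.\ \cite[Lemma 10]{Nikolaev}}]
The integral vertices of $SATP_{LP}(m,n)$ are exactly the points $z(r,s)$.
\label{lem_integral}
\end{Lemma}

\begin{proof}
For an integral point, (\ref{eq_block}) says that each block consists of a single one and five zeros. If the one is at $(k,l)$, then (\ref{eq_row}) says that $l$ depends only on $i$, and (\ref{eq_col}) says that $k$ depends only on $j$. Such points are vertices because the polytope lies in the unit cube.
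\end{proof}

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%

\section{Integer recognition}
\label{sec_recognition}

We call a point \emph{optimal} if it maximizes $f_{c}$ over $SATP_{LP}(m,n)$. By Lemma \ref{lem_integral}, the task is to find an optimal $z(r,s)$ or to show that there is none.

\begin{proof}[Proof of Theorem \ref{thm_main}]
For each $j$, find $a_{j},b_{j}$ by trying the three possible pairs. By (\ref{eq_balance}), the difference
$$d_{i,j}=c^{a_{j},l}_{i,j}-c^{b_{j},l}_{i,j}$$
does not depend on $l$. Order the pair so that $d_{j}=\sum_{i}d_{i,j}\geq 0$. By (\ref{eq_value}), changing $s_{j}$ from $b_{j}$ to $a_{j}$ adds $d_{j}$ to $f_{c}(z(r,s))$, whatever the other labels are. Hence, if some $z(r,s)$ is optimal, then there is an optimal one with
\begin{equation}
s_{j}\neq b_{j}\qquad\mbox{for all } j.
\label{eq_drop}
\end{equation}

Write the system (\ref{eq_block})--(\ref{eq_col}) as $Ax=h$, $x\geq 0$, and let $M$ be the maximum of $f_{c}$. Compute $y$ as in Theorem \ref{thm_LP} and put $g=A^{T}y-c\geq 0$. On the whole polytope we have
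\begin{equation}
f_{c}(x)=M-\langle g,x\rangle.
\label{eq_slack}
\end{equation}
Therefore $z(r,s)$ is optimal if and only if
\begin{equation}
(r_{i}\neq l)\vee(s_{j}\neq k)\qquad\mbox{whenever } g^{k,l}_{i,j}>0.
\label{eq_clauses}
\end{equation}

Under (\ref{eq_drop}), every $r_{i}$ and every $s_{j}$ has two possible values, and the clauses with $k=b_{j}$ hold automatically. The other clauses of (\ref{eq_clauses}) form a 2-SAT formula with $m+n$ variables and at most $4mn$ clauses. We solve it by Theorem \ref{thm_2SAT}. A satisfying assignment gives an optimal integral vertex, and if the formula is unsatisfiable, then no integral vertex is optimal.
\end{proof}

Note that balance served only to show that replacing $b_{j}$ by $a_{j}$ never decreases (\ref{eq_value}). So the theorem remains true under the weaker assumption that every column has distinct labels $a_{j},b_{j}$ satisfying Goldstein's inequality
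\begin{equation}
\sum_{i}\min_{l\in\{1,2\}}\left(c^{a_{j},l}_{i,j}-c^{b_{j},l}_{i,j}\right)\geq 0.
\label{eq_goldstein}
\end{equation}

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%

\section{Fractional vertices and cutting planes}
\label{sec_fractional}

By (\ref{eq_row}) and (\ref{eq_col}), every point of $SATP_{LP}(m,n)$ has well-defined \emph{marginals}
$$p_{i}=\sum_{k}x^{k,1}_{i,j},\qquad q^{k}_{j}=\sum_{l}x^{k,l}_{i,j}.$$

We begin with the denominators of fractional vertices. The next theorem is proved in \cite[Theorem 17]{Nikolaev} for $n\geq 4$ by describing every block of a vertex, with a separate example for $n=3$. It is enough to fix the marginals. To do so we encode linear equations by zero entries, as is done in \cite{Nikolaev} and, for general local marginal polytopes, by Pr\r{u}\v{s}a and Werner \cite{PW}.

\begin{Theorem}
For every $n\geq 3$, the polytope $SATP_{LP}(n,n)$ has a vertex whose coordinates have least common denominator $n+1$.
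\end{Theorem}

\begin{proof}
Given $p_{i}\in[0,1]$ and a probability vector $q_{j}$, the block $(i,j)$ is determined by its first column $\xi$, which ranges over the polytope
\begin{equation}
0\leq\xi^{k}\leq q^{k}_{j},\qquad \xi^{1}+\xi^{2}+\xi^{3}=p_{i}.
\label{eq_polygon}
\end{equation}
This polytope is nonempty, as it contains $p_{i}q_{j}$. We \emph{tie} the block to a set $K\subset\{1,2,3\}$ by requiring $x^{k,2}_{i,j}=0$ for $k\in K$ and $x^{k,1}_{i,j}=0$ for $k\notin K$. A tied block exists exactly when $p_{i}=\sum_{k\in K}q^{k}_{j}$.

Let $F$ be the face of $SATP_{LP}(n,n)$ defined by $q^{1}_{1}=0$ and by the ties in Table \ref{tab_ties}. The listed blocks are distinct because $n\geq 3$.
\begin{table}[h]
\centering
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{|l|c|l|}
\hline
Block & $K$ & Equation\\ \hline
$(n,j)$, $1\leq j\leq n$ & $\{2\}$ & $p_{n}=q^{2}_{j}$\\
$(i,i)$, $1\leq i<n$ & $\{1,2\}$ & $p_{i}=q^{1}_{i}+q^{2}_{i}$\\
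$(i,i+1)$, $1\leq i<n$ & $\{1\}$ & $p_{i}=q^{1}_{i+1}$\\
$(1,n)$ & $\{3\}$ & $p_{1}=q^{3}_{n}$\\ \hline
\end{tabular}
\medskip
\caption{Tied blocks of the face $F$}
\label{tab_ties}
\end{table}

Put $\tau=p_{n}$. The first three lines of the table give $q_{j}=((j-1)\tau,\ \tau,\ 1-j\tau)$ for all $j$, and $p_{i}=i\tau$ for $i<n$. The last line gives $\tau=1-n\tau$, so $\tau=\frac{1}{n+1}$. These marginals lie in $[0,1]$ and satisfy all the equations. Hence $F$ is a product of nonempty faces of the polytopes (\ref{eq_polygon}).

At a vertex of (\ref{eq_polygon}) at least two of the $\xi^{k}$ equal one of their bounds, and the third is determined by the sum. So all coordinates of any vertex of $F$ are integer multiples of $\tau$, and one of them is $x^{2,1}_{n,1}=\tau$.
\end{proof}

Next we recover the criterion on which the algorithm of \cite{Nikolaev} is based. Let $c$ be balanced, let $a_{j},b_{j}$ be ordered as in Section \ref{sec_recognition}, and let $e_{j}$ be the third label of the column $j$. Put
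$$D_{i,j}=x^{e_{j},2}_{i,j}+x^{a_{j},1}_{i,j}+x^{b_{j},1}_{i,j}.$$
In this notation, the second relaxation $SATP^{2}_{LP}(m,n)$ of \cite{Nikolaev} is obtained by adding
\begin{equation}
0\leq D_{i,j}+D_{i',j}+D_{i',j'}-D_{i,j'}\leq 2\qquad(i\neq i',\ j\neq j').
\label{eq_cuts}
\end{equation}
These are the cycle inequalities of Barahona and Mahjoub \cite{BM} for cycles of length four, with the labels $a_{j}$ and $b_{j}$ merged (cf.\ \cite{SJ}). The proof below ends with the usual shortening of a cycle along a chord.

\begin{Theorem}
For balanced $c$, some integral vertex is optimal if and only if $f_{c}$ has the same maximum over $SATP_{LP}(m,n)$ and $SATP^{2}_{LP}(m,n)$.
\end{Theorem}

\begin{proof}
Read the block $(i,j)$ of a point as a probability distribution of the pair $(s_{j},r_{i})$. Then $D_{i,j}$ is the probability that the Boolean variables $R_{i}=[r_{i}=1]$ and $S_{j}=[s_{j}=e_{j}]$ differ. For a literal $X$ of $R_{i}$ and a literal $Y$ of $S_{j}$, let $\rho(X,Y)=\rho(Y,X)$ be the probability that $X\neq Y$. It equals $D_{i,j}$ or $1-D_{i,j}$. Substituting these values shows that the system (\ref{eq_cuts}) is the same as
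\begin{equation}
\rho(X,Y')\leq\rho(X,Y)+\rho(Y,X')+\rho(X',Y')
\label{eq_quadrangle}
\end{equation}
for all literals $X,X'$ of two different rows and $Y,Y'$ of two different columns. At an integral vertex $\rho$ is the indicator of disagreement, so (\ref{eq_quadrangle}) holds. This proves the ``only if'' part.

Conversely, let an optimal point $w$ satisfy (\ref{eq_cuts}). In every block $(i,j)$, add the row $b_{j}$ to the row $a_{j}$ and replace the row $b_{j}$ by zeros. This preserves (\ref{eq_block})--(\ref{eq_col}) and all $D_{i,j}$, and adds $\sum_{j}q^{b_{j}}_{j}d_{j}\geq 0$ to $f_{c}$. So we may assume that the rows $b_{j}$ of $w$ are zero.

Form the 2-SAT formula that forbids every pair of values of $R_{i},S_{j}$ having probability zero under $w$. A satisfying assignment, together with (\ref{eq_drop}), defines a vertex $z(r,s)$ whose support is contained in that of $w$. By (\ref{eq_slack}), this vertex is optimal.

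Suppose that the formula is unsatisfiable, and take the closed chain from Theorem \ref{thm_2SAT}. For each implication $X\Rightarrow Y$ in it we have $\Pr(X\wedge\overline{Y})=0$, and so $\rho(X,Y)=\Pr(Y)-\Pr(X)$. The probability of a literal does not depend on the block. Thus these nonnegative numbers sum to zero along the chain, and all of them vanish. Consequently, in the bipartite graph that joins row and column literals with $\rho=0$, some literal is connected to its negation.

Take a shortest path from a literal to its negation. Its length is even, and it is not two, since $\rho(X,Y)+\rho(\overline{X},Y)=1$. For the same reason its first four literals belong to four different variables. By (\ref{eq_quadrangle}) the first is adjacent to the fourth, which gives a shorter path. This contradiction completes the proof.
\end{proof}

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%

\section{Application to edge constrained coloring}
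\label{sec_coloring}

An instance of $2$-$3$ edge constrained bipartite graph coloring consists of a bipartite graph $(U,V,E)$ and a set $P_{i,j}\subseteq\{1,2,3\}\times\{1,2\}$ for each edge $ij$. We seek colors $r_{i}\in\{1,2\}$ for $i\in U$ and $s_{j}\in\{1,2,3\}$ for $j\in V$ with $(s_{j},r_{i})\in P_{i,j}$ on all edges. The following case is solved in \cite[Theorem 20]{Nikolaev} by reduction to Theorem \ref{thm_main}. If a label is discarded directly, then no linear program is needed.

\begin{Theorem}
Suppose that each $j\in V$ has distinct colors $a,b$ such that, on every edge $ij$,
\begin{equation}
\{(a,1),(b,2)\}\subseteq P_{i,j}\ \Leftrightarrow\ \{(a,2),(b,1)\}\subseteq P_{i,j}.
\label{eq_colors}
\end{equation}
Then the coloring problem can be solved in time $O(|U|+|V|+|E|)$.
\end{Theorem}

\begin{proof}
Fix $j$. If $a$ or $b$ occurs as the color of $j$ in no permitted pair of some edge $ij$, discard that color. Otherwise, let $(b,l)\in P_{i,j}$ and choose $l'$ with $(a,l')\in P_{i,j}$. Either $l'=l$ or (\ref{eq_colors}) applies, and in both cases $(a,l)\in P_{i,j}$. So $a$ can replace $b$ on all edges at $j$, and we discard $b$.

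Finding $a,b$ and the discarded color takes a constant number of passes over the edges at $j$. Afterwards every vertex has two colors and every forbidden pair is a 2-SAT clause, so Theorem \ref{thm_2SAT} applies.
\end{proof}

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%

\section{Conclusions}

We have shown that integer recognition over $SATP_{LP}(m,n)$ with a balanced objective function is a Boolean problem: in each column, the better of the labels $a_{j}$ and $b_{j}$ can be chosen in advance. One linear program and one 2-SAT formula then give the answer. The same algorithm works when the equations (\ref{eq_balance}) are weakened to the inequalities (\ref{eq_goldstein}), and the same two ideas account for the cutting plane criterion and the coloring application of \cite{Nikolaev}.

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%

\end{document}
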